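# Undoing Neural Collapse: Sharp Stability Thresholds for Cross-Entropy Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Hadamard initialization, cross-entropy gradient flow on the unconstrained features model with $K$ classes is known to converge to neural collapse, although the distance to the simplex equiangular tight frame (ETF) need not decrease monotonically. We determine how far a trajectory that starts near the ETF can move away from it. Suppose that every cosine between class means starts within $K^{-\beta}$ of its ETF value. As $K\to\infty$, the worst alignment with the ETF reached during training tends to $1$ if $\beta\ge1$, to exactly $1/2$ if $2/3<\beta<1$, and to $0$ if $\beta<2/3$. The first transition occurs because $r$ small singular values can suppress $2^r-1$ modes, and we show that this amplification is optimal up to logarithmic factors. The second comes from embedding a Delsarte-type linear program in the dynamics. We also construct single trajectories that reach and lose approximate collapse any prescribed number of times.

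## 1 Introduction

### 1.1 Motivation

Neural collapse (NC) is the observation that the class means of a trained classifier approach a simplex ETF [1]. The unconstrained features model (UFM) is the standard setting for asking why. For cross-entropy (CE) loss without regularization, margin-based analyses show that the limit directions of gradient flow are KKT points [2, 3].

Garrod, Keating and Thrampoulidis [4] went further. They showed that Hadamard initialization freezes the singular vectors, and that a KL divergence to NC then decreases along every full-rank trajectory. They also showed that the usual Frobenius distance can increase when $K\ge8$, and that it cannot increase inside a neighborhood of NC which shrinks as the logits grow.

These results leave the size of the non-monotonicity open. It might be a mild transient, in which case the convergence theorem could be strengthened to say that approximate collapse persists. We therefore ask: *once the class means are close to the ETF, how much of that structure can further training destroy?*

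### 1.2 Contributions

We measure alignment by the squared cosine between the Gram matrix of the class means and that of the ETF.

**Three regimes.** The answer depends on the initial error in the cosines between class means (Theorem 1).

| Initial error $K^{-\beta}$ | Worst later alignment as $K\to\infty$ | Geometry attaining it |
|---|---|---|
| $\beta\ge1$ | $1$ | simplex |
| $2/3<\beta<1$ | $1/2$ | cross-polytope |
| $\beta<2/3$ | $0$ | built from a Denniston arc |

**Exponential amplification.** Making $\log_2K-1$ singular values of an exact ETF small can drive the flow to a cross-polytope. A matching bound gives the critical Frobenius radius around NC, including its leading constant, at all logit scales (Theorem 2).

**Almost total loss of alignment.** A trajectory can start at alignment $1-o(1)$ and fall to $o(1)$. We locate the initial error needed for this up to logarithmic factors (Theorem 3).

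**Repeated loss of collapse.** One trajectory can alternate arbitrarily often between alignment near $1$ and near $0$ (Theorem 4).

All these examples satisfy the hypotheses of the convergence theorem of [4]. Their loss and their KL divergence decrease throughout.

## 2 Background

**Hadamard dynamics.** The UFM trains a classifier $W$ and a feature matrix $H$ by
$$\dot W=(Y-P(WH))H^T,\qquad \dot H=W^T(Y-P(WH)),$$
where $Y$ holds the one-hot labels of balanced classes and $P$ is the columnwise softmax.

Let $K=2^m$ and $N=K-1$. Index classes and modes by $G=\mathbb F_2^m$, so that the Sylvester matrix is $\Phi_{ij}=\chi_j(i)=(-1)^{i\cdot j}$. Unless stated otherwise, indices range over $G\setminus\{0\}$.

We use the reduction in [4, Theorem 2 and Section 3.2]. Take Hadamard initialization with equal singular values in the two layers and with trivial mode $a_0=0$. After constant rescalings, the remaining logit singular values obey
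$$\frac{da_i}{dt}=\frac{a_i}{D}\sum_j\Psi_{ij}e^{-(\Psi a)_j},\qquad D=1+\sum_je^{-(\Psi a)_j},\qquad \Psi_{ij}=1-\chi_j(i).\tag{1}$$
The Gram matrix of the class means is proportional to $Z=\Phi\operatorname{diag}(0,a)\Phi^T$. We call an initialization *positive* if $a_i(0)>0$ for all $i\neq0$.

**Distances to NC.** Put $\rho=\|a\|_1$, $\hat a=a/\rho$ and $f_i=N\hat a_i$. The cosine between the means of classes $k$ and $k+j$ is
$$c_j=\sum_i\hat a_i\chi_j(i),\qquad c_0=1.$$
At NC, every $f_i$ equals $1$, every $c_j$ equals $-1/N$, and $Z$ is proportional to $S=I_K-\frac1K1_K1_K^T$. Define the *cosine error*, the *spectral error* and the *alignment* by
$$\eta=\max_j\Big|c_j+\frac1N\Big|,\qquad Q=\sum_i(f_i-1)^2,\qquad A=\frac{\langle Z,S\rangle^2}{\|Z\|_F^2\|S\|_F^2}=\frac N{N+Q}.$$
The metric of [4] is $M=Q/(2N^2)$. Parseval's identity and the Cauchy–Schwarz inequality give
$$Q\le N^2\eta^2,\qquad A\le|\operatorname{supp}a|/N.\tag{2}$$
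The second relation is an equality when $a$ is constant on its support.

Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $\operatorname{Av}$ denotes a uniform average.

## 3 How Far the Flow Can Move from NC

### 3.1 Three Regimes

**Theorem 1.** *For $\beta>0$, let $A_K(\beta)$ be the infimum of $A(t)$ over all $t\ge0$ and all positive initializations of Eq. (1) with $\eta(0)\le K^{-\beta}$. As $K=2^m\to\infty$,*
$$A_K(\beta)\longrightarrow\begin{cases}1,&\beta\ge1,\\ 1/2,&2/3<\beta<1,\\ 0,&\beta<2/3.\end{cases}$$

We derive this from Theorems 2 and 3 below. The examples in those theorems work for any prescribed $\rho(0)>0$, so small initialization does not change the result.

### 3.2 From the Simplex to the Cross-Polytope

**Theorem 2.**

*(i) Every positive initialization satisfies $\sup_tQ(t)\le Cm^4\,2^{Q(0)}$.*

*(ii) Let $m\ge5$ and $1\le r\le m-1$. There is a positive initialization with*
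$$Q(0)\le r+1,\qquad \eta(0)\le 3r/N,\qquad \sup_tQ(t)>2^r-1.$$
*For $r=m-1$, it can be chosen so that the normalized class means pass arbitrarily close to a regular cross-polytope, which has $A=K/(2N)$.*

The proof is in Section 4.2. The mechanism is that $r$ small, linearly independent modes suppress every mode in their span. For instance, when $K=1024$, nine small singular values take the alignment from above $0.99$ to below $0.51$.

For fixed $\varepsilon>0$, the condition $Q(0)\le(1-\varepsilon)\log_2K$ keeps $A(t)=1-o(1)$ for all time. The condition $Q(0)\le\log_2K$ does not. In the metric of [4], the critical value is therefore
$$M\sim\frac{\log_2K}{2K^2}.$$

### 3.3 Beyond the Cross-Polytope

**Theorem 3.**

*(i) Every positive initialization satisfies, for all $t$,*
$$\frac1{A(t)}\le2+\frac{\big(1+25mK\eta(0)\big)^{3/2}}{\sqrt K}.$$

*(ii) Let $\ell$ be a power of two with $2\le\ell\le2^{\lfloor m/3\rfloor}/m$. There is a positive initialization with*
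$$\eta(0)\le C\ell mK^{-2/3},\qquad A(0)\ge1-C\ell mK^{-1/3},\qquad \inf_tA(t)<2/\ell.$$

The proof is in Sections 4.3–4.5.

*Proof of Theorem 1.* If $\beta\ge1$, Eq. (2) gives $Q(0)\le1$, and Theorem 2(i) gives $A(t)\ge1-O(m^4/K)$. If $2/3<\beta<1$, Theorem 3(i) gives $A_K(\beta)\ge1/2-o(1)$. For large $K$, Theorem 2(ii) with $r=m-1$ gives $A_K(\beta)\le K/(2N)$. If $\beta<2/3$, apply Theorem 3(ii) with an arbitrarily large fixed $\ell$. ∎

### 3.4 Repeated Loss of Collapse

Approximate collapse can also be lost after training has produced it.

**Theorem 4.** *For every $\varepsilon>0$ and $J\in\mathbb N$, there are $K=2^m$, a positive initialization, and times $0=t_0<t_1<\dots<t_{2J}$ such that $A(t_l)>1-\varepsilon$ for even $l$ and $A(t_l)<\varepsilon$ for odd $l$.*

The proof is in Section 4.6.

### 3.5 Scope of the Examples

**Conditioning.** These are worst-case results, and we make no claim about Gaussian initialization. A spectrum with a constant fraction of the $f_i$ below $1/2$ has KL divergence $\Omega(1)$ from NC. Since the divergence decreases, $r$ exceptional modes can cause such an excursion only if their geometric mean starts at $e^{-\Omega(K/r)}$. The guarantees in Theorems 2(i) and 3(i) hold however small these modes are.

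**Other initializations.** Each excursion takes finite time, so it persists on an open set of initial matrices $(W,H)$. The guarantee in Theorem 2(i), however, depends on the Hadamard basis. In the Fourier basis, two small singular values suffice.

**Proposition 1.** *Let $K\ge6$ be even, with one sample per class and width $K$. There are initializations $W=H^T$ whose logit matrix has $K-3$ equal singular values, two smaller positive ones, and kernel spanned by $1_K$, from which the normalized class means pass arbitrarily close to a regular cross-polytope.*

The proof is in Section 4.7.

## 4 Proofs

### 4.1 Preliminaries

In this section we allow any nonzero initialization $a(0)\ge0$. Define
$$p_j=\frac{e^{\rho c_j}}{\sum_ke^{\rho c_k}},\qquad g_i=\sum_jp_j\chi_j(i),\qquad \bar c=\sum_jp_jc_j=\sum_i\hat a_ig_i,\qquad \theta=\max_{j\ne0}c_j.$$
We write $c_j(w)$ and $\theta(w)$ when $\hat a$ is replaced by a probability vector $w$.

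Change time by $ds=\frac{D-1}D\,dt$, and let a prime denote $d/ds$. Eq. (1) becomes $a_i'=a_i(1-g_i)$, so
$$\hat a_i'=\hat a_i(\bar c-g_i),\qquad \rho'=\rho(1-\bar c)\ge0.\tag{3}$$
Since $|g_i|\le1$, the solution exists for all $s\ge0$. The original time $t(s)$ is finite and at least $s$, so the time change is a bijection of $[0,\infty)$.

Fourier inversion and $\hat a_0=0$ give $\sum_{j\ne0}c_j=-1$. For $i\neq0$ they also give
$$K\hat a_i=2\sum_{j\in G:\,\chi_j(i)=1}c_j=-2\sum_{j\in G:\,\chi_j(i)=-1}c_j.\tag{4}$$
Consequently,
$$-\theta\le\hat a_i\le2/K+\max(\theta,0).\tag{5}$$

Put $\Delta_j=p_j-1/N$. Then
$$\bar c\ge-1/N,\qquad \|\Delta\|_1\le4\min(1,\rho\eta).\tag{6}$$
The first inequality holds because $p_j$ increases with $c_j$. For the second, Jensen's inequality gives $p_j\le e^{\rho\eta}/N$, so $\|\Delta\|_1\le\min\{2,2(e^{\rho\eta}-1)\}$.

The next two lemmas are versions of known facts: monotonicity of the smoothed margin [2], and the $\ell_1$ max-margin bias of diagonal networks [5, 6]. We prove them in the form we need.

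**Lemma 1.** *The quantity $\sigma=\rho^{-1}\log\sum_je^{\rho c_j}$ is nonincreasing, and*
$$\bar c\le\theta\le\sigma\le\bar c+(\log K)/\rho.$$

*Proof.* We have $\sigma=\bar c+\operatorname{Ent}(p)/\rho$, where $\operatorname{Ent}$ is Shannon entropy. This gives the last inequality, and the first two are immediate. By Eq. (3),
$$\sigma'=-\sum_i\hat a_i(g_i-\bar c)^2-\operatorname{Ent}(p)\frac{\rho'}{\rho^2}\le0.\qquad∎$$

**Lemma 2.** *Let $B$ be the zero set of $a(0)$, and let $\theta^*$ be the minimum of $\theta(w)$ over probability vectors vanishing on $B$. If $\theta^*<1$, then $\rho\to\infty$ and every limit point of $\hat a$ is a minimizer.*

*Proof.* For a minimizer $w$,
$$\Big(\sum_{i\notin B}w_i\log\hat a_i\Big)'=\bar c-\sum_jp_jc_j(w)\ge\bar c-\theta^*.$$
The sum being differentiated is nonpositive, so $\int_0^s(\bar c-\theta^*)$ is bounded above. Hence $\liminf\bar c\le\theta^*$. By Eq. (3), $\log\rho-(1-\theta^*)s$ is bounded below, so $\rho\to\infty$. Lemma 1 now gives $\limsup\theta\le\lim\sigma\le\theta^*$. ∎

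For $B=\emptyset$, the identity $\sum_jc_j=-1$ shows that NC is the only minimizer. This recovers the convergence theorem of [4].

**Continuity.** At fixed $t$, the solution depends continuously on $a(0)$. Finitely many strict inequalities at finitely many times therefore survive when zeros of $a(0)$ are replaced by sufficiently small positive numbers. We may also rescale to keep $\rho(0)$ fixed.

### 4.2 Proof of Theorem 2

**Part (ii).** Let $B$ consist of $r$ linearly independent modes. Take $a(0)$ to be zero on $B$ and constant elsewhere. Then
$$Q(0)=r+\frac{r^2}{N-r}<r+1,\qquad \eta(0)\le\sum_i\Big|\hat a_i(0)-\frac1N\Big|=\frac{2r}N.$$
Choose $j_0\ne0$ orthogonal to $B$. The uniform distribution on $\{i:\chi_{j_0}(i)=-1\}$ vanishes on $B$. It has $c_{j_0}=-1$ and all other cosines zero, so it is a cross-polytope. By Lemma 2, every limit point $w$ of the trajectory has $\theta(w)\le0$.

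For such a $w$, Eq. (4) shows that $w_i=0$ exactly when $\chi_j(i)=1$ for every $j$ with $c_j(w)<0$. The zero set of $w$, together with $0$, is thus a subspace. It contains $B$, so $w$ has at least $2^r-1$ zeros. Some remaining $f_i$ must then exceed $1$, which gives $Q>2^r-1$.

If $r=m-1$, then $j_0$ is the only nonzero vector orthogonal to $B$, so $w$ is the cross-polytope. In all cases, continuity gives the required positive initialization.

**Part (i).** Since $Q\le N^2$ always, we may assume that $m$ is large and $Q(0)\le2m$.

Let $\varphi(x)=x-1-\log x$. Elementary calculus gives
$$x\le2\varphi(x)+2,\qquad (x-1)^2\le2\max(1,x)\varphi(x),\qquad \varphi(x)\le4m(x-1)^2\ \text{ if }x\ge1/K.\tag{7}$$
For a set $B$ of modes, define
$$\Lambda_B=\sum_{i\notin B}\varphi(f_i)+\sum_{i\in B}f_i=|B|-\sum_{i\notin B}\log f_i\ \ge0.$$
Since $\sum_ig_i=-1$,
$$\Lambda_B'=\sum_{i\notin B}(g_i-\bar c)=-\Big(1+\sum_{i\in B}g_i\Big)-(N-|B|)\bar c.\tag{8}$$
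In particular, $\Lambda_\emptyset'=-1-N\bar c\le0$, and $\Lambda_\emptyset/N$ is the Lyapunov function of [4]. Its initial value can be arbitrarily large. We therefore omit first the small modes, then their span, and only finally use $\Lambda_\emptyset$.

*Step 1: omitting the small modes.* Let $B_1=\{i:f_i(0)<1/K\}$ and $r=|B_1|$. From $r(1-1/K)^2\le Q(0)\le2m$ we get $r\le Q(0)+1$. Eq. (7) gives $\Lambda_{B_1}(0)=O(m^2)$.

Eq. (8) gives
$$\Lambda_{B_1}'\le r-(N-r)\bar c.\tag{9}$$
Also $\bar c-g_i=\sum_j\Delta_j(c_j-\chi_j(i))$. Eq. (6) and $\eta\le2$ therefore give
$$\Lambda_{B_1}'=\Lambda_\emptyset'+\sum_{i\in B_1}(\bar c-g_i)\le16r\min(1,\rho).$$
When $\bar c\ge1/2$, the right side of Eq. (9) is negative. At all other times $\rho'/\rho\ge1/2$. Thus, at every time,
$$\Lambda_{B_1}'\le32r\min(1,\rho)\,\rho'/\rho.$$
Let $s_0\ge0$ be the first time at which $\rho\ge K^3$. Integration gives $\Lambda_{B_1}=O(m^2)$ on $[0,s_0]$.

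*Step 2: bounding the largest mode.* Let $s_1\ge s_0$ be the first time at which $\bar c\le r/(N-r)$. By Eq. (9), $\Lambda_{B_1}$ does not increase on $[s_0,s_1]$. Eq. (7) then gives $f_i=O(m^2)$ on $[0,s_1]$. After $s_1$, Lemma 1 gives $\theta\le\sigma(s_1)\le Cm/K$, so Eq. (5) gives $f_i=O(m)$. Hence
$$f_{\max}=O(m^2)\quad\text{at all times.}\tag{10}$$

*Step 3: omitting the span.* Let $B_2=\operatorname{span}(B_1)\setminus\{0\}$, so $|B_2|<2^r$. By Eq. (7),
$$\Lambda_{B_2}(s_0)\le2\Lambda_{B_1}(s_0)+2|B_2|=O(m^2+2^r).$$
A character has nonnegative sum over a subspace, so $1+\sum_{i\in B_2}g_i\ge0$. Eq. (8) therefore gives $\Lambda_{B_2}'\le\max(-N\bar c,0)$. Lemma 1 and Eq. (5) give
$$-N\bar c\le f_{\min}+\frac{N\log K}{\rho}.\tag{11}$$

Let $s_2\ge s_0$ be the first time at which $f_{\min}\ge1/K$. It is finite because the flow converges to NC. We integrate the two terms of Eq. (11) over the times in $[s_0,s_2)$ at which $\bar c<0$.

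At those times $\rho'\ge\rho$, so the second term contributes at most $N\log K/K^3\le1$.

For the first term, Eq. (11) gives $\Lambda_\emptyset'\le-1/2$ throughout $[s_0,s_2)$. Moreover, $f_{\min}$ is at most the geometric mean of the $f_i$, which is $e^{-\Lambda_\emptyset/N}$. Changing variables to $y=\Lambda_\emptyset$ gives
$$\int_{s_0}^{s_2}f_{\min}\,ds\le2\int_0^\infty\min(1/K,e^{-y/N})\,dy\le2(1+\log K).$$
Thus $\Lambda_{B_2}=O(m^2+2^r)$ on $[s_0,s_2]$.

*Step 4: conclusion.* At $s_2$ we have $\varphi(f_i)\le f_i+\log K$ for every $i$. Hence
$$\Lambda_\emptyset(s_2)\le\Lambda_{B_2}(s_2)+|B_2|\log K,$$
and $\Lambda_\emptyset$ does not increase afterwards. At every time, therefore, some $B\in\{B_1,B_2,\emptyset\}$ has $\Lambda_B=O(m^22^r)$. Eqs. (7) and (10) give
$$Q\le|B|+2f_{\max}\Lambda_B=O(m^42^r)=O(m^42^{Q(0)}).\qquad∎$$

### 4.3 Proof of Theorem 3(i)

Put $\eta_0=\eta(0)$ and $\mu=25m\eta_0$.

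*Step 1: all cosines stay below $\mu$.* This is immediate if $\eta_0>1/8$. It also holds if $\eta_0=0$, because NC is invariant. Assume $0<\eta_0\le1/8$. By uniqueness of solutions, $\eta$ then stays positive.

Eq. (3) gives $c_j'=\sum_kp_k(c_jc_k-c_{j+k})$. Since $\sum_k(c_jc_k-c_{j+k})=0$, we may replace $p_k$ by $\Delta_k$. Set $\delta_j=c_j+1/N$ for $j\ne0$, and $\delta_0=0$. Using $\sum_k\Delta_k=0$, we obtain
$$\delta_j'=-\frac KN\Delta_j+\sum_k\Delta_k(c_j\delta_k-\delta_{j+k}).$$
If $\delta_j=\eta$, then $p_j$ is maximal and $\Delta_j\ge0$. If $\delta_j=-\eta$, then $\Delta_j\le0$. The first term therefore never increases $\eta$. The function $\eta$ is locally Lipschitz, and Eq. (6) gives, almost everywhere,
$$\eta'\le2\|\Delta\|_1\eta\le8\rho\eta^2.$$

While $\eta\le1/2$ we have $\rho'\ge\rho/2$, and hence $(1/\eta)'\ge-16\rho'$. It follows that $\theta\le\eta\le2\eta_0$ up to the first time at which $\rho\ge1/(32\eta_0)$. At that time, which may be zero, Lemma 1 gives
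$$\sigma\le2\eta_0+32\eta_0\log K\le\mu.$$
The same lemma gives $\theta\le\mu$ at all later times.

*Step 2: a third-moment bound.* This step adapts the cubic positivity arguments used for codes and graph eigenvalues [7, 8].

View $h=K\hat a$ as a nonnegative function on all of $G$. It satisfies $h(0)=0$ and $\operatorname{Av}h=1$. Put $v=\operatorname{Av}h^2=K/(NA)$. The function
$$\zeta=1-h+\mu K\mathbf 1_{\{0\}}=\mu+\sum_{j\ne0}(\mu-c_j)\chi_j$$
has nonnegative Fourier coefficients, so $\operatorname{Av}\zeta^3\ge0$. Cauchy–Schwarz gives $\operatorname{Av}h^3\ge v^2$. With $\xi=(1+\mu K)^3/K$, it follows that
$$0\le\operatorname{Av}(1-h)^3+\xi\le-2+3v-v^2+\xi.$$
Thus $(v-1)(v-2)\le\xi$, and $1/A\le v\le2+\sqrt\xi$. ∎

### 4.4 Embedding a Linear Program in the Dynamics

A real function on an $\mathbb F_2$-vector space $X$ is *positive definite* if its Fourier coefficients are nonnegative.

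**Definition 1.** A set $R\subset X\setminus\{0\}$ is *rigid with solution $F^*$* if $F^*$ is nonnegative and is the unique solution of the Delsarte-type program [9]
$$\text{minimize }F(0)\quad\text{subject to}\quad F\text{ positive definite},\quad\operatorname{Av}F=1,\quad F|_R=0.$$

Write $\vartheta=F^*(0)$. By scaling, every positive definite $F$ vanishing on $R$ satisfies
$$F(0)\ge\vartheta\operatorname{Av}F,\quad\text{with equality only if }F=(\operatorname{Av}F)F^*.\tag{12}$$
The nonconstant Fourier coefficients of $F^*$ sum to $\vartheta-1$, so $F^*\ge2-\vartheta$. Hence $\vartheta\ge2$ whenever $R\neq\emptyset$.

**Lemma 3.** *The following sets are rigid.*

*(a) The empty set, with solution $1$.*

*(b) For $X=U\oplus\Gamma$ with $|U|=\ell\ge2$ and a basis $\gamma_1,\dots,\gamma_k$ of $\Gamma$, the set $(U\setminus\{0\})+\{0,\gamma_1,\dots,\gamma_k\}$, with solution $\ell\mathbf 1_\Gamma$. In particular, the standard basis of $\mathbb F_2^\nu$ is rigid, with $\ell=2$ and $\Gamma$ the even-weight vectors.*

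*(c) For even $\nu\ge4$, the standard basis of $\mathbb F_2^\nu$ together with the all-ones vector. Its solution satisfies $F^*\le3$ and $\operatorname{Av}(F^*)^2=1+\frac{\nu+1}{(\nu-1)^2}$.*

*(d) For rigid $R_1\subset X_1$ and $R_2\subset X_2$, the set $(R_1\times X_2)\cup(X_1\times R_2)$, with solution $F_1^*\otimes F_2^*$.*

*Proof.* Part (a) is immediate. In the other parts, let $F$ be feasible.

(b) The function $F_U(x)=\sum_{u\in U}F(x+u)$ is positive definite, so it is largest at $0$. Thus $\ell=\operatorname{Av}F_U\le F_U(0)=F(0)$. Equality makes $F_U$ constant, and then $F(\gamma_i)=F_U(\gamma_i)=F(0)$. Every character occurring in $F$ is therefore trivial on $\Gamma$. Since $F$ vanishes on $U\setminus\{0\}$, it equals $\ell\mathbf 1_\Gamma$, which is feasible.

(c) The $\nu+1$ elements of $R$ span $X$ and sum to zero. Characters therefore correspond to the even subsets of $R$ on which they equal $-1$. Hence $\sum_{x\in R}\chi(x)\ge-(\nu-1)$. Equality holds exactly for the $\nu+1$ characters that equal $+1$ at a single element of $R$. Call this set of characters $E$.

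Write $F=1+\sum_{\chi\ne1}\pi_\chi\chi$. Summing over $R$ gives $\sum\pi_\chi\ge\frac{\nu+1}{\nu-1}$, with equality only if $\pi$ is supported on $E$. In that case, the equations $F|_R=0$ force
$$F=1+\frac1{\nu-1}\sum_{\chi\in E}\chi.$$
This function is feasible and has the stated bound and second moment. The product of the characters in $E$ equals $1$ on $R$, and hence everywhere. Since $|E|$ is odd, they never all equal $-1$, so $F\ge0$.

(d) Expand $F(x_1,x_2)=\sum_\chi F_\chi(x_1)\chi(x_2)$, and put $\bar F(x_2)=\operatorname{Av}_{x_1}F(x_1,x_2)$. Each $F_\chi$ is positive definite and vanishes on $R_1$, and $\bar F$ is feasible for $R_2$. By Eq. (12),
$$F(0)=\sum_\chi F_\chi(0)\ge\vartheta_1\bar F(0)\ge\vartheta_1\vartheta_2.$$
Equality forces $F=F_1^*\otimes\bar F$ and $\bar F=F_2^*$. This product is feasible. ∎

We now realize these programs in the flow, using the pencil of conics behind Denniston's maximal arcs [10].

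Let $K=q^3$, and identify $G$ additively with $\mathbb F_{q^2}\times\mathbb F_q$. Write $\bar x=x^q$. The linear maps $(x,y)\mapsto(\omega x,\omega\bar\omega y)$, for $\omega\ne0$, split the nonzero modes into the orbits
$$C_\lambda=\{(x,y):y\ne0,\ x\bar x=\lambda y\}\quad(\lambda\in\mathbb F_q),\qquad C_\infty=\{(x,0):x\ne0\}.$$
The orbit $C_0$ has $q-1$ elements, and every other orbit has $q^2-1$. An invertible linear map permutes the nontrivial characters, so it is a symmetry of Eq. (1). A trajectory that starts constant on orbits therefore stays constant on orbits.

For a rigid set $R\subset\mathbb F_q$, put $B_R=\bigcup_{\lambda\in R}C_\lambda$. Let $w_R$ be the probability vector proportional to $F^*(\lambda)$ on $C_\lambda$ and to $1$ on $C_\infty$.

**Lemma 4.** *Among probability vectors that are constant on orbits and vanish on $B_R$, the unique minimizer of $\theta$ is $w_R$. It satisfies $\theta(w_R)<1$, and $\theta(w_R)>0$ if $R\ne\emptyset$. Consequently, if $a(0)$ is constant on orbits with zero set $B_R$, then $\hat a\to w_R$.*

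*Proof.* Let $\psi(\lambda)=(-1)^{\operatorname{Tr}\lambda}$, where the trace is from $\mathbb F_q$ to $\mathbb F_2$. The characters of $G$ are
$$\chi_{(v,z)}(x,y)=\psi(\bar vx+v\bar x+zy).$$
The norm $x\bar x$ takes each nonzero value of $\mathbb F_q$ exactly $q+1$ times. Hence $\sum_x\psi(\alpha x\bar x)=-q$ for $\alpha\in\mathbb F_q\setminus\{0\}$. Completing the square gives
$$\sum_{x\in\mathbb F_{q^2}}\psi(\alpha x\bar x+\bar vx+v\bar x)=-q\,\psi(v\bar v/\alpha).$$
Taking $\alpha=z/\lambda$ and writing $\kappa=v\bar v/z$, we obtain the following character sums over the orbits.

| Character | $C_0$ | $C_\lambda$, $\lambda\ne0,\infty$ | $C_\infty$ |
|---|---|---|---|
| $v\ne0,\ z=0$ | $q-1$ | $-1$ | $-1$ |
| $v\ne0,\ z\ne0$ | $-1$ | $-q\psi(\kappa\lambda)-1$ | $-1$ |
| $v=0,\ z\ne0$ | $-1$ | $-q-1$ | $q^2-1$ |

Suppose $a$ equals $F(\lambda)$ on $C_\lambda$ and $F_\infty$ on $C_\infty$. Put
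$$\tilde F(\kappa)=\sum_{\lambda\in\mathbb F_q}F(\lambda)\psi(\kappa\lambda),\qquad T=\tilde F(0)+F_\infty.$$
Then $\rho=(q-1)\big((q+1)T-qF(0)\big)$, and the three rows of the table give
$$\rho c_{(v,z)}=qF(0)-T+q\cdot\begin{cases}0,\\-\tilde F(\kappa),\\qF_\infty-\tilde F(0).\end{cases}\tag{13}$$
Every $\kappa\ne0$ occurs in the second case.

Let $\tau\ge0$ be the largest of all the values in the braces. Then $F^+=F+\tau\mathbf 1_{\{0\}}$ is positive definite, vanishes on $R$, and satisfies $\operatorname{Av}F^+\ge F_\infty$. Rescale $a$ so that $T+\tau=q+1$. By Eq. (12),
$$q+1=q\operatorname{Av}F^++F_\infty\le(q+1)\operatorname{Av}F^+\le(q+1)F^+(0)/\vartheta.\tag{14}$$
Thus $u:=qF^+(0)+\tau\ge q\vartheta$. Substituting into Eq. (13) yields
$$\theta=\frac{u-(q+1)}{(q-1)\big((q+1)^2-u\big)}.$$
The denominator is $\rho>0$, and on this range $\theta$ is strictly increasing in $u$.

The value $u=q\vartheta$ requires $\tau=0$ and equality throughout Eq. (14). This means $F=F^*$ and $F_\infty=1$. Conversely, this choice has $\tau=0$ and $u=q\vartheta$, so $w_R$ is the unique minimizer.

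If $R\ne\emptyset$, then $u\ge2q$ and $\theta(w_R)>0$. The support of $w_R$ contains $C_0\cup C_\infty$, which spans $G$, so $\theta(w_R)<1$. The final assertion follows from Lemma 2. ∎

### 4.5 Proof of Theorem 3(ii)

First let $K=q^3$. Take $R\subset\mathbb F_q$ from Lemma 3(b) with $|U|=\ell$. Its size $r$ satisfies $r\le\ell\log_2q\le q/3$.

Let $a(0)$ be proportional to the indicator of the nonzero modes outside $B_R$. For the indicator itself, $F=1-\mathbf 1_R$ and $F_\infty=1$. In Eq. (13), we then have $qF(0)-T=r-1$, and every value in the braces has modulus at most $r$. Also
$$\rho=q^3-1-r(q^2-1)\ge q^3/2.$$
Therefore $|c_j(0)|\le4r/q^2$ and $A(0)\ge1-r/q$, which give the stated initial bounds.

By Lemma 4, the normalized trajectory converges to $w_R$. The support of $w_R$ is $C_\infty\cup\bigcup_{\lambda\in\Gamma}C_\lambda$, which has at most $q^3/\ell+q$ elements. Eq. (2) gives $A(w_R)<2/\ell$. Continuity supplies a positive initialization.

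In general, $K=2^kq^3$ with $k\le2$. Write
$$G=(\mathbb F_{q^2}\times\mathbb F_q)\times\mathbb F_2^k,$$
and extend the initial vector, including its zero at the origin, constantly along the last factor. The old cosines are unchanged and the new ones are zero. The fraction of zero modes is still $O(r/q)$. Both initial bounds therefore persist.

The same extension of $w_R$ has largest cosine $\theta(w_R)\in(0,1)$. By Lemma 2, every limit point $w$ has $\theta(w)\le\theta(w_R)$. The marginal of $w$ on $\mathbb F_{q^2}\times\mathbb F_q$ is constant on orbits and vanishes on $B_R\cup\{0\}$. Its cosines are among those of $w$, so it equals $w_R$ by Lemma 4. Thus $w$ has at most $2^k(q^3/\ell+q)$ nonzero entries, and we conclude as before. ∎

### 4.6 Proof of Theorem 4

Choose $k$ with $2^{-k}<\varepsilon$. For a large even $\nu$, put $q=2^{\nu kJ}$ and $K=q^3$. View $\mathbb F_q$ additively as a product of $kJ$ blocks $\mathbb F_2^\nu$, divided into $J$ groups of $k$ blocks.

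In each block, Lemma 3 provides three nested rigid sets: the set in part (c), the standard basis, and the empty set. For $1\le n\le J$, assign them as follows, and combine the blocks by Lemma 3(d).

| Set | Groups before $n$ | Group $n$ | Groups after $n$ |
|---|---|---|---|
| $R_{2n-1}$ | empty | standard basis | set (c) |
| $R_{2n}$ | empty | empty | set (c) |

This gives rigid sets $R_1\supset R_2\supset\dots\supset R_{2J}=\emptyset$. Their solutions $F_l^*$ have mean one and are bounded by $3^{kJ}$, independently of $\nu$. As $\nu\to\infty$, the average $\operatorname{Av}(F_l^*)^2$ tends to $2^k$ for odd $l$ and to $1$ for even $l$.

All $q+1$ orbits except $C_0$ have the same size, so
$$A(w_{R_l})=\frac1{\operatorname{Av}(F_l^*)^2}+o(1).$$
Also $|R_1|/q\le kJ(\nu+1)2^{-\nu}\to0$. Fix $\nu$ so large that $|R_1|/q<\varepsilon$, that $A(w_{R_l})<\varepsilon$ for odd $l$, and that $A(w_{R_l})>1-\varepsilon$ for even $l$.

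Start with the indicator of the nonzero modes outside $B_{R_1}$. It has $A(0)>1-\varepsilon$.

Suppose inductively that we have an initialization that is constant on orbits, has zero set $B_{R_l}$, and satisfies the required inequalities at $t_0,\dots,t_{l-1}$. By Lemma 4, its normalized trajectory converges to $w_{R_l}$. We can therefore choose $t_l>t_{l-1}$ at which the next inequality holds.

If $l<2J$, give all modes in $B_{R_l}\setminus B_{R_{l+1}}$ a common positive initial value. By continuity, a small enough value preserves the inequalities at $t_0,\dots,t_l$. At $l=2J$ the initialization is positive. ∎

### 4.7 Proof of Proposition 1

Index classes and modes by $\mathbb Z_K$, and put $\chi_j(i)=\cos(2\pi ij/K)$. For $a_i=a_{-i}\ge0$, let $Z_{kl}=\sum_{i\ne0}a_i\chi_{k-l}(i)$, and take $W=H=Z^{1/2}$.

The softmax of a symmetric circulant matrix is again symmetric and circulant, so the flow preserves this form. It gives $\dot Z=2(I-P(Z))Z$, which is Eq. (1) with the new $\chi$, up to a factor of two in time. Lemmas 1 and 2 remain valid, since their proofs use only $|\chi_j(i)|\le1$.

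Let $a(0)$ vanish at $\pm2$ and be constant on the other nonzero modes. The uniform distribution on the odd modes is a cross-polytope, with $\theta=0$. By Lemma 2, every limit point $w$ has $c_j\le0$ for all $j\ne0$. Fourier inversion gives
$$0=Kw_2=\sum_{j\ne0}(-c_j)\big(1-\cos(4\pi j/K)\big).$$
Thus $c_j=0$ for all nonzero $j\ne K/2$, and $w$ is the cross-polytope. Continuity lets us make the two vanishing modes positive. ∎

## 5 Related Work

**Neural Collapse Dynamics.** The closest work is [4], which supplies the reduced dynamics and the KL Lyapunov function. Its Theorem 4 exhibits points where $dM/dt>0$. Its Theorem 7 gives $dM/dt\le0$ when
$$M\le\min\Big\{\frac1{8K^2},\frac1{18K^3\rho^2}\Big\}.$$
Neither bounds the size of an excursion over the whole trajectory. The same authors [11] later showed that additional layers make NC unstable at small norm and create stable low-rank directions, while in the two-layer model NC is locally stable at every norm. Our results measure the extent of that two-layer stability as $K$ grows. Configurations attaining the orthoplex bound also arise as optimal solutions under a width constraint [12]. Here the cross-polytope appears transiently, without such a constraint.

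**Implicit Bias.** Lemmas 1 and 2 follow the margin theory of homogeneous and diagonal networks [2, 5, 6]. The successive activation of small modes in Theorem 4 is a form of saddle-to-saddle dynamics [13]. In our examples, almost all modes are active initially, and a vanishing fraction of small modes suppresses many of the others.

**Codes and Finite Geometry.** The exponent $2/3$ has a static counterpart. Balla [7] showed that at most $(2+o(1))d$ unit vectors in $\mathbb R^d$ can have pairwise inner products at most $o(d^{-2/3})$, and that this exponent is optimal. Räty, Sudakov and Tomon [8] treat the related second-eigenvalue bound for dense regular graphs, which is tight for graphs with Denniston parameters. These results suggested our third-moment step and the use of [10]. The new ingredient is dynamical: Lemmas 3 and 4 show that gradient flow can be forced to such configurations from an almost exact simplex.

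## 6 Conclusion

Convergence to NC under Hadamard initialization cannot be strengthened to a Frobenius stability guarantee that is uniform in $K$. Training can destroy almost all of an approximate collapse, and can do so repeatedly. The guarantees that remain change at cosine errors $K^{-1}$ and $K^{-2/3}$, with the cross-polytope as the asymptotic worst case between them.

We have not determined the logarithmic factors at these two thresholds, or the behavior at $\beta=2/3$. It also remains open how small $Q(0)$ can be on trajectories whose alignment falls to $o(1)$. Theorem 3 shows that $K^{2/3+o(1)}$ suffices.
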